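\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\Cost}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Nearly Optimal Linear Solves and Gaussian Process Likelihoods with Hierarchical Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) regression requires linear solves and determinants with an $n\times n$ covariance matrix, which is often stored as a hierarchical matrix with off-diagonal blocks of rank $k$. With leaves of size $O(k)$ this format has $O(kn\log n)$ entries. Standard direct solvers take $O(k^2n\log^2n)$ operations, and Keshavarzzadeh, Zhe, Kirby and Narayan state the bound $O(k^2n\log n)$. We give an exact deterministic algorithm that computes the determinant and solves for $m$ right-hand sides in
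\[
O\Big(n\,(m+k\log n)\,\big(k^{\omega-2}+(\log\log n)^3\log\log\log n\big)\Big)
\]
operations, where $\omega$ is any number above the exponent of matrix multiplication. For $\log k\le(\log\log n)^{0.33}$ the term $k^{\omega-2}$ can be dropped, so the cost exceeds the size of the data only by a power of $\log\log n$. In that range the algorithm performs $O(n(m+k\log n))$ nonscalar multiplications and divisions, which we show is optimal up to a constant. The upper bounds extend to the exact gradient of the GP likelihood. The method applies the Sherman--Morrison--Woodbury formula across just two cuts of the cluster tree and evaluates the resulting matrix products as products of polynomials.
\end{abstract}

\noindent\textbf{Key words.} Gaussian Process, Hierarchical Matrices, Direct Solvers, Rectangular Matrix Multiplication, Arithmetic Complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 65F05, 65F40, 65F55, 68Q25

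\section{Introduction}

\subsection{Motivation and background}
A Gaussian process (GP) model treats a vector of observations $y\in\R^n$ as normally distributed, with a covariance matrix $A$ built from a kernel and a noise variance~\cite{RW}. The hyperparameters are fitted by maximizing
\begin{equation}\label{eq:lik}
\mathcal L=-\tfrac12\,y^TA^{-1}y-\tfrac12\ln\det A-\tfrac n2\ln(2\pi),
\end{equation}
and the predictive variances at $m$ test points require $m$ further solves with $A$. For large $n$ it is common to replace $A$ by a hierarchical off-diagonal low-rank (HODLR) matrix. The index set is split recursively until the pieces have at most $\eta$ elements, and each block coupling two sibling pieces has rank at most $k\le\eta$. Such a matrix, together with $m$ right-hand sides, is described by $O(S)$ numbers, where
\begin{equation}\label{eq:S}
S=n\,(\eta+k\log n+m).
\end{equation}
We ask how close to $S$ the cost of an exact solver can be. Three lines of earlier work are relevant.

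\textbf{Hierarchical solvers}: For $\eta=O(k)$, the standard algorithms factor a HODLR matrix in $O(k^2n\log^2n)$ operations and then spend $O(kn\log n)$ on each right-hand side~\cite{GH,AD,CM}. They are applied to GP likelihoods in~\cite{AFGHO}, and to gradients, through stochastic trace estimates, in~\cite{GAS}. Linear cost in $n$ is known for the smaller class of matrices with nested bases. A HODLR matrix is also quasiseparable of order $O(k\log n)$. Arithmetic in that format with fast matrix multiplication costs about $n(k\log n)^{\omega-1}$ operations~\cite{PSV}, which still exceeds $S$ by a power of $\log n$.

\textbf{The cost theorem of GP-HMAT}: Keshavarzzadeh, Zhe, Kirby and Narayan~\cite[Section 4.3]{KZKN} analyze a recursive solver based on the Sherman--Morrison--Woodbury (SMW) formula. Assuming that a solve with a leaf block costs as much as a matrix-vector product, they state that $A^{-1}y$ costs at most $3C_1kn\log n$ operations. Their constant is $C_1=4\eta$, so the stated bound is
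\begin{equation}\label{eq:old}
O(\eta\,k\,n\log n).
\end{equation}
Their proof does not account for the growth of the right-hand side. Each recursive call appends $k$ columns, so the products called $q_{ry}$ there take $nk(1+jk)$ multiplications at depth $j$. On a complete tree of depth $L$ this adds up to at least $nk^2L(L-1)/2$. Their algorithm therefore meets \eqref{eq:old} only when $\eta$ is at least of order $k\log n$. Below we compare with \eqref{eq:old} as stated.

\textbf{Products of low-rank factors}: The second logarithm arises because every index meets $q=O(k\log n)$ factor columns, and all pairs of them interact. This leads to matrix products with two dimensions equal to $q$ and a much larger third dimension $N$. Let $\omega(1,1,c)$ be the exponent of such products for $N=q^c$. Lotti and Romani~\cite{LR} proved that $\omega(1,1,c)-c\to1$. Following the preprint~\cite{OA1}, the bound $\omega(1,1,c)\le c+1+1/(4c)$ for $c\ge1$ was obtained in~\cite{Uz,ABZ}. Bounds for a fixed $c$ leave a factor $q^{\varepsilon}$ above the size $qN$ of the data. Polylogarithmic~\cite{Cop} and constant~\cite{Thin} factors are known for the bilinear rank of the opposite shape, with two large dimensions and one small.

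\subsection{Contributions of this paper}
In this subsection put $\lambda=(\log\log n)^3\log\log\log n$. The main result is Theorem~\ref{thm:main}, and it gives the following.

1) For all $k\le\eta$, one solve and the determinant cost
\begin{equation}\label{eq:new}
O\big(\eta^{\omega-1}n+(\eta^{\omega-2}+\lambda)\,k\,n\log n\big).
\end{equation}
The first term pays for factoring the leaves, on whose cost we make no assumption. It is dominated by the second if $\eta\le k\log n$. Thus the coefficient $\eta$ in \eqref{eq:old} is replaced by $\eta^{\omega-2}+\lambda$.

2) If $\log\eta\le(\log\log n)^{0.33}$, then $m$ solves and the determinant cost $O(\lambda S)$. For one solve this is $O(\lambda kn\log n)$, which is linear in $k$ with no hidden factor $\eta$. For $m\ge k\log n$ it is $O(\lambda n)$ per right-hand side, in place of $O(kn\log n)$.

3) In the same range only $O(S)$ of the operations are nonscalar multiplications or divisions. By Proposition~\ref{prop:lower}, $\Omega(S)$ are necessary. In particular, the nonscalar complexity of one HODLR solve is $\Theta(kn\log n)$.

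\textbf{Limitations of the approach}: We count operations in exact arithmetic on a matrix already given in HODLR form. We do not study compression or rounding errors. The constants and size thresholds are far too large for practical use, so we report no experiments. For one right-hand side and $\eta=o(\lambda)$, we reach \eqref{eq:old} for nonscalar operations but not for all operations. Proposition~\ref{prop:converse} explains the obstacle in the case of the determinant: an $O(n\log n)$ bound at fixed rank would allow every linear map to be applied to a large batch of vectors at constant cost per entry.

The paper follows the components of the algorithm. \textbf{Matrix partitioning}: Section~\ref{sec:2} fixes the format and the cost model. \textbf{Multiplication of low-rank factors}: Section~\ref{sec:3} reduces thin matrix products to polynomial products. \textbf{SMW computations}: Section~\ref{sec:4} contains the solver, its cost, the lower estimates and the likelihood gradient. Section~\ref{sec:5} lists open questions. Lemmas and propositions are proved in the Appendix.

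\section{Hierarchical decomposition}\label{sec:2}

\subsection{Notation and setup}
We write $\log$ for the binary logarithm and $\#$ for cardinality. From now on $\lambda$ is the increasing function
\[
\lambda(x)=\log^3(x+4)\,\log\log(x+4),\qquad x\ge1.
\]
It satisfies $\lambda(xy)=O(\lambda(x)+\lambda(y))$.

An \emph{operation} is a real addition, subtraction, multiplication, division or test for zero. Real constants may be used. A multiplication is \emph{nonscalar} if both factors depend on the input, and a division is nonscalar if the divisor does. We write $\MM(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. The exponent of square matrix multiplication is $\omega_0$. It is known that $\omega_0<2.372$~\cite{VXXZ}, and~\cite{OA1} gives $\omega_0\le9/4$. Our proofs use neither value. They rely on three classical facts, all covered in~\cite{BCS}.

\begin{itemize}
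\item[(F1)] By the fast Fourier transform, two polynomials of degree $O(M)$ can be multiplied in $O(M\log M)$ operations, of which $O(M)$ are nonscalar.
\item[(F2)] For $\omega>\omega_0$, the product of two $t\times t$ matrices, and the inverse and determinant of a nonsingular one, cost $O(t^\omega)$. Tests are used only to choose nonzero pivots~\cite{BH}.
\item[(F3)] A straight-line program for a rational function can be extended to compute all its first partial derivatives. The total and the nonscalar counts grow by constant factors~\cite{BS}.
\end{itemize}

\subsection{Matrix partitioning}
Fix integers $1\le k\le\eta$.

\begin{definition}[cluster tree]\label{def:tree}
A cluster tree is a binary tree whose nodes $v$ carry nonempty index sets $\I_v$. The root carries $\{1,\dots,n\}$, and the two children of an internal node partition its set. A node $v$ is a leaf exactly when $\#\I_v\le\eta$. Every grandchild $w$ of $v$ satisfies $\#\I_w\le0.9\,\#\I_v$.
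\end{definition}

Repeated halving gives a cluster tree. So does the rule of~\cite{KZKN}, which splits $t$ indices into $\nu$ and $t-\nu$, where $\nu$ is the largest power of ten below $t$. Indeed $t-\nu\le0.9t$, and the children of a node of size $\nu$ have sizes $0.1\nu$ and $0.9\nu$.

\begin{lemma}[counting nodes]\label{lem:tree}
Let $\eta\le b<n$. In a cluster tree on $n$ indices, each index lies in at most $14\log n$ internal nodes, and at most $20n/b$ nodes have more than $b$ indices.
\end{lemma}
\begin{proof} See Appendix~\ref{app:tree}. \end{proof}

Write $A_v=A(\I_v,\I_v)$. A \emph{HODLR matrix} $A$ is given by the dense blocks $A_v$ at the leaves and, at each internal node $v$ with children $v_1,v_2$, by four factors with $k$ columns each such that
\begin{equation}\label{eq:split}
A_v=\begin{bmatrix}A_{v_1}&\Gamma_1\Gamma_2^T\\ \Gamma_3\Gamma_4^T&A_{v_2}\end{bmatrix}
=\begin{bmatrix}A_{v_1}&0\\0&A_{v_2}\end{bmatrix}+U_vV_v^T,\quad
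U_v=\begin{bmatrix}\Gamma_1&0\\0&\Gamma_3\end{bmatrix},\quad
V_v=\begin{bmatrix}0&\Gamma_4\\ \Gamma_2&0\end{bmatrix}.
\end{equation}
The entries of the leaf blocks and of the factors are the \emph{generators} of $A$. The factors need not be orthogonal or of full rank. We call $A$ \emph{regular} if every $A_v$ is nonsingular. The recursion of~\cite{KZKN} needs this too, and it holds whenever $A$ is positive definite.

\section{Multiplication of low-rank factors}\label{sec:3}
We place matrix entries among the coefficients of two polynomials so that the entries of the matrix product can be read from the polynomial product. The condition that makes this possible is the simultaneous triple product property of Cohn, Kleinberg, Szegedy and Umans~\cite{CKSU}. Their constructions tell different products apart by which coordinates of a group element vanish.

Using one coordinate for each product would make our polynomials too long. We use nearly orthogonal directions instead, an idea taken from the Ruzsa--Szemer\'edi graphs of Fischer et al.~\cite{FLNRRS}. The condition that a coordinate vanishes then becomes membership in a subset of a torus that tolerates small perturbations. We assemble this subset from translates of a ball, in the spirit of~\cite{KORW}, and choose the radius by region growing~\cite{LeR}.

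\subsection{Construction of the exponents}
Let $Q\ge4$ be a power of two, and put
\[
r=8\log Q,\qquad D=2^{20}r^2,\qquad d=rD,\qquad \epsilon=2^{-10}.
\]
Let $\T=\big(\tfrac1{2D}\Z/\Z\big)^r$, a finite abelian group with uniform probability measure $\mu$. For $t\in\T$ put $\|t\|=\sum_{l=1}^r\operatorname{dist}(t_l,\Z)$. This function is even and subadditive. Let $B(\rho)=\{t\in\T:\|t\|\le\rho\}$.

\begin{lemma}[nearly orthogonal directions]\label{lem:dir}
There is a subgroup $\K\subset\{0,\frac12\}^r$ of $\T$ with $\#\K=Q$ and $\|u\|\ge r/8$ for all $u\in\K^*:=\K\setminus\{0\}$. For $1\le i\le Q/2$ there are homomorphisms $\phi_i:\Z^d\to\T$ and maps $g_i:\K\to\{-1,0,1\}^d$ such that, for all $u\in\K$,
\begin{equation}\label{eq:dual}
\phi_i(g_i(u))=u,\qquad \|\phi_j(g_i(u))\|\le\epsilon\quad(j\ne i).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:dir}. \end{proof}

\begin{lemma}[a cell with a margin]\label{lem:cell}
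There is a set $W\subset\T$ with $\mu(W)\ge1/(8Q)$ and
\begin{equation}\label{eq:sep}
\|w-w'-u\|>8\epsilon\qquad\text{for all } w,w'\in W,\ u\in\K^*.
\end{equation}
The set $W^+=W+B(4\epsilon)$ satisfies $\mu(W^+)\le1/Q$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:cell}. \end{proof}

Put $R=8d$, $M=R^d$ and $\Omega=\{1,\dots,R-4\}^d$. For $1\le s\le Q/4$ write $s'=s+Q/4$.

\begin{proposition}[unique representation]\label{prop:unique}
There are sets $\Omega_1,\dots,\Omega_{Q/4}\subset\Omega$ with $\sum_s\#\Omega_s\ge M/(1024Q)$ and the following property. Let $1\le s,t,z\le Q/4$, let $u,v,u_1,v_1\in\K^*$, and let $x\in\Omega_t$, $x_1\in\Omega_z$. If
\begin{equation}\label{eq:triple}
\big(g_s(u)-g_{s'}(v)\big)+\big(g_{t'}(v_1)+x\big)=g_z(u_1)+x_1,
\end{equation}
then $s=t=z$, $u=u_1$, $v=v_1$ and $x=x_1$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:unique}. \end{proof}

\subsection{Thin products via polynomial multiplication}

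\begin{theorem}\label{thm:thin}
There is an absolute constant $c_1$ such that $N_*(q):=\lceil2^{c_1\lambda(q)}\rceil\ge q^2$ and the following holds for all $q\ge1$ and $N\ge N_*(q)$. Each of $\MM(q,q,N)$, $\MM(N,q,q)$ and $\MM(q,N,q)$ is $O(qN\lambda(q))$, by an algorithm with $O(qN)$ nonscalar operations.
\end{theorem}

\begin{proof}
Let $Q$ be the least power of two with $Q>q$ and $Q\ge4$. Pad with zeros so that the short dimensions are indexed by $\K^*$. Since $\log M=d\log(8d)=O(\lambda(q))$, we can choose $c_1$ so that $N_*(q)\ge M\ge Q^3$.

Fix a set $\mathcal J$ of exactly $N_0=\lceil M/(1024Q)\rceil$ pairs $(t,x)$ with $x\in\Omega_t$. We first treat a long dimension indexed by $\mathcal J$. Define the linear map $\kappa:\Z^d\to\Z$ by $\kappa(x)=\sum_jx_jR^{j-1}$. For $X\in\R^{\K^*\times\K^*}$ and $Y,Z\in\R^{\K^*\times\mathcal J}$ form the Laurent polynomials
\begin{gather*}
p_X(\xi)=\sum_{s=1}^{Q/4}\sum_{u,v}X_{uv}\,\xi^{\kappa(g_s(u)-g_{s'}(v))},\\
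p_Y(\xi)=\sum_{v,\,(t,x)}Y_{v,(t,x)}\,\xi^{\kappa(g_{t'}(v)+x)},\qquad
p_Z(\xi)=\sum_{u,\,(t,x)}Z_{u,(t,x)}\,\xi^{\kappa(g_t(u)+x)}.
\end{gather*}
All exponents lie in $(-M,M)$, and forming the polynomials costs $O(Q^3+QN_0)=O(M)$.

The difference of the two sides of \eqref{eq:triple} has entries of absolute value at most $4+(R-5)=R-1$. If $\kappa$ vanishes on such a vector, the vector is zero, since its first nonzero entry would have to be divisible by $R$. So the two sides of \eqref{eq:triple} have the same image under $\kappa$ only if they are equal. Proposition~\ref{prop:unique} now gives two identities.
\begin{itemize}
\item For $(z,x_1)\in\mathcal J$, the coefficient of $\xi^{\kappa(g_z(u_1)+x_1)}$ in $p_X(\xi)p_Y(\xi)$ is $(XY)_{u_1,(z,x_1)}$.
\item The coefficient of $\xi^{\kappa(g_s(u)-g_{s'}(v))}$ in $p_Z(\xi)p_Y(\xi^{-1})$ is $\sum_{x:(s,x)\in\mathcal J}Z_{u,(s,x)}Y_{v,(s,x)}$. The sum of these coefficients over $s$ is $(ZY^T)_{uv}$.
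\end{itemize}
By (F1), both $XY$ and $ZY^T$ cost $O(M\log M)$ operations, $O(M)$ of them nonscalar.

A long dimension $N\ge M$ splits into $\lceil N/N_0\rceil=O(qN/M)$ groups of at most $N_0$ indices. For $ZY^T$ we add up the results of the groups. This proves the bounds for the shapes $(q,q,N)$ and $(q,N,q)$. The shape $(N,q,q)$ is the transpose of the first.
\end{proof}

The exponents depend only on $q$. The greedy constructions in the Appendix find them deterministically in $M^{O(1)}$ steps. After enlarging $c_1$, this is at most the cost of a single product.

\section{SMW computations and GP likelihood}\label{sec:4}

\subsection{SMW computations for linear solve}
We apply the SMW formula once to all nodes above a cut of the tree. The resulting correction matrix is a form of the extended sparse system described in~\cite{CM}.

Let $A$ be a regular HODLR matrix of order $n$, and let $\eta\le b<n$. Let $\mathcal U$ be the set of nodes with more than $b$ indices, and let $\mathcal W$ be the set of their children that are not in $\mathcal U$. The sets $\I_w$, $w\in\mathcal W$, partition the indices. By Lemma~\ref{lem:tree}, $\#\mathcal W=\#\mathcal U+1=O(n/b)$. Extend $U_v,V_v$ by zero rows. Then \eqref{eq:split} gives
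\[
A=A_D+UV^T,\qquad A_D=\diag(A_w)_{w\in\mathcal W},\quad U=[U_v]_{v\in\mathcal U},\quad V=[V_v]_{v\in\mathcal U}.
\]
With $C_{smw}=I+V^TA_D^{-1}U$, the determinant lemma and the SMW formula read
\begin{equation}\label{eq:smw}
\det A=\det A_D\,\det C_{smw},\qquad
A^{-1}Y=A_D^{-1}Y-A_D^{-1}U\,C_{smw}^{-1}\,V^TA_D^{-1}Y .
\end{equation}
In the rows $\I_w$, only the columns of $U$ and $V$ that belong to ancestors of $w$ can be nonzero. Call these submatrices $\hat U_w$ and $\hat V_w$. By Lemma~\ref{lem:tree} they have at most
\[
q(n):=28k\lceil\log n\rceil
\]
columns. For $Y\in\R^{n\times m}$ we evaluate \eqref{eq:smw} as follows.

\medskip
\noindent\textbf{Algorithm 1} (solve across the cut at size $b$).
\begin{enumerate}
\item For each $w\in\mathcal W$, compute $\det A_w$ and $[P_w\ X_w]=A_w^{-1}[\hat U_w\ \ Y(\I_w,:)]$.
\item Compute the products $\hat V_w^T[P_w\ X_w]$. Add their blocks in the positions of the ancestors of $w$ to assemble $C_{smw}$ and $G=V^TA_D^{-1}Y$.
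\item Compute $\det C_{smw}$ and $H=C_{smw}^{-1}G$ by block elimination, treating children before parents.
\item Return $\det C_{smw}\prod_w\det A_w$. Return $X_w-P_wH_w$ as the rows $\I_w$ of the solution, where $H_w$ consists of the block rows of $H$ at the ancestors of $w$.
\end{enumerate}

\subsection{Cost estimate}
Let $\Cost(n,m)$ be the worst-case cost of computing $\det A$ and $A^{-1}Y$, where $A$ is a regular HODLR matrix of order at most $n$ and $Y$ has at most $m$ columns.

\begin{lemma}[cost of one cut]\label{lem:cut}
Let $\omega>\omega_0$, $\eta\le b<n$ and $q=q(n)$. Then Algorithm 1 is well defined, and
\begin{equation}\label{eq:rec}
\Cost(n,m)\le O\Big(\frac nb\Big)\Big[\Cost(b,m+q)+\MM(q,b,m+q)+\MM(b,q,m)+(b+k^{\omega-2}q)(m+q)\Big].
\end{equation}
The same inequality holds for the nonscalar counts.
\end{lemma}
\begin{proof} See Appendix~\ref{app:cut}. \end{proof}

We use the lemma twice. At the first cut the blocks have so many rows that Theorem~\ref{thm:thin} applies along the rows. This cut creates about $k\log n$ right-hand sides. At the second cut the blocks are so small that the theorem applies along these right-hand sides.

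\begin{theorem}\label{thm:main}
Let $1\le k\le\eta\le n$, $n\ge4$ and $m\ge1$. Let $A$ be a regular HODLR matrix of order $n$, let $Y\in\R^{n\times m}$, and put $S=n(\eta+k\log n+m)$. Then $\det A$ and $A^{-1}Y$ can be computed exactly and deterministically at the following cost.
\begin{itemize}
\item[(a)] There is an absolute constant $c_0>0$ such that, if $\lambda(\eta)\le c_0\log(m+\log n)$, the cost is
\[
O\big(S\,\lambda(\eta\log n)\big)\ \text{ operations, of which }\ O(S)\ \text{ are nonscalar}.
\]
For large $n$ this covers all $m$ and all $\eta$ with $\log\eta\le(\log\log n)^{0.33}$, and then $\lambda(\eta\log n)=O((\log\log n)^3\log\log\log n)$.
\item[(b)] For every fixed $\omega>\omega_0$ and all $k,\eta,m$, the cost is
\[
O\big(S\,(\eta^{\omega-2}+\lambda(\log n))\big)\ \text{ operations}.
\]
\end{itemize}
The implied constants are absolute in (a) and depend only on $\omega$ in (b).
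\end{theorem}

\begin{proof}
For bounded $n$, Gaussian elimination costs $O(m)$, so assume that $n$ is large. Put
\[
q=q(n),\qquad m_1=m+q,\qquad \bar\lambda=\lambda(\eta\log n).
\]
Then $nm_1=O(S)$.

\emph{The first cut.} Let $b_1=N_*(\eta q)$. Then $b_1\ge\max\{\eta,kq,N_*(q)\}$ and $\log b_1=O(\bar\lambda)$. Suppose $b_1<n$, and apply \eqref{eq:rec} with $b=b_1$ and exponent $3$. Split the columns of the two products into $O(m_1/q)$ groups of at most $q$. Each group gives a product of shape $(q,b_1,q)$ or $(b_1,q,q)$. By Theorem~\ref{thm:thin}, the two products cost $O(b_1m_1\bar\lambda)$ operations, $O(b_1m_1)$ of them nonscalar. The last term in the bracket is $O(b_1m_1)$ because $kq\le b_1$. With $n_1=\min\{n,b_1\}$ we obtain
\begin{equation}\label{eq:first}
\Cost(n,m)\le O(n/n_1)\,\Cost(n_1,m_1)+O(nm_1\bar\lambda),
\end{equation}
where the last term contains $O(nm_1)$ nonscalar operations. If $b_1\ge n$, then \eqref{eq:first} is trivial. In both cases $q_1:=q(n_1)$ satisfies
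\begin{equation}\label{eq:q1}
q_1\le q\le m_1,\qquad q_1=O(k\bar\lambda).
\end{equation}

\emph{The second cut, for (a).} Let $b_2=\eta q_1$. Since $\bar\lambda=O(\eta(\log\log n)^4)$, we have $b_2=O(\eta^3(\log\log n)^4)$. Hence, for an absolute constant $c_2$,
\[
\lambda(b_2)\le c_2\big(\lambda(\eta)+\lambda(\log\log n)\big)=O(\bar\lambda).
\]
Take $c_0=1/(2c_1c_2)$. For large $n$ we have $\lambda(\log\log n)\le c_0\log\log n$. Together with the hypothesis this gives $c_1\lambda(b_2)\le\log m_1$, so
\[
m_1\ge N_*(b_2)\ge b_2^2 .
\]

Consider a regular HODLR matrix of order $t\le b_2$. We can expand it to a dense matrix and find its inverse and determinant in $O(t^2k+t^3)=O(tm_1)$ operations. By Theorem~\ref{thm:thin} we can then apply the inverse to $2m_1$ columns in $O(tm_1\bar\lambda)$ operations, $O(tm_1)$ of them nonscalar.

If $n_1\le b_2$, this already bounds $\Cost(n_1,m_1)$. Otherwise apply \eqref{eq:rec} to $\Cost(n_1,m_1)$ with $b=b_2$ and exponent $3$. By \eqref{eq:q1} there are at most $2m_1$ columns, so the first term in the bracket has just been estimated. Both products can be padded to the shape $(b_2,b_2,2m_1)$, to which Theorem~\ref{thm:thin} applies. The last term is $O(b_2m_1)$ because $kq_1\le b_2$. In either case $\Cost(n_1,m_1)=O(n_1m_1\bar\lambda)$, with $O(n_1m_1)$ nonscalar operations. Substitution in \eqref{eq:first} proves the bounds in (a). The last sentence of (a) holds because $\lambda(\eta)=o(\log\log n)$ and $\eta\le\log n$ in that range.

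\emph{The second cut, for (b).} Fix $\omega'$ with $\omega_0<\omega'<\omega$. By (F2),
\[
\Cost(\eta,2m_1)=O\big(\eta^{\omega'-1}(\eta+m_1)\big).
\]
We have $n_1\ge\eta$. If $n_1>\eta$, apply \eqref{eq:rec} to $\Cost(n_1,m_1)$ with $b=\eta$ and exponent $\omega'$. Splitting the two products into $k\times k$ blocks bounds their cost by $O(k^{\omega'-3}q_1\eta m_1)=O(\bar\lambda k^{\omega'-2}\eta m_1)$. The last term in the bracket obeys the same bound. In either case \eqref{eq:first} yields
\[
\Cost(n,m)=O\big(S\,\bar\lambda\,\eta^{\omega'-2}\big).
\]
If $\eta^{\omega-\omega'}\ge(\log\log n)^4$, then $\bar\lambda=O(\lambda(\eta)+\lambda(\log n))=O(\eta^{\omega-\omega'})$, and the cost is $O(S\eta^{\omega-2})$. Otherwise $\eta$ is at most a fixed power of $\log\log n$. Then (a) applies for large $n$ and gives $O(S\lambda(\log n))$.
\end{proof}

For $m=1$, part (b) gives \eqref{eq:new}. Indeed, the remaining term $n\eta\lambda(\log n)$ is absorbed by the second term of \eqref{eq:new} if $\eta\le\log n$, and by the first otherwise.

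\subsection{Lower estimates}
The first estimate is an instance of the classical dimension and substitution arguments; see~\cite{BCS}. It also applies to algorithms with tests, since one of their finitely many branches is followed on an open set.

\begin{proposition}[nonscalar operations]\label{prop:lower}
Let $n=\eta2^L$, and let the cluster tree be obtained by halving. A straight-line program that returns $A^{-1}Y$ on a nonempty open set of inputs has at least $\max\{nm,\ n(\eta+2kL)/2\}$ nonscalar operations. For $\eta\le\sqrt n$ this is $\Omega(S)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The second estimate shows that thin products are inherent in the determinant.

\begin{proposition}[determinants compute thin products]\label{prop:converse}
Let $k=\eta=2$ and $n=2^{L+1}$, and let the tree be obtained by halving. Suppose that a straight-line program of length $t$ returns $\det A$ in a neighborhood of each input that represents the identity matrix. Then $\MM(2^L,L,L)=O(t+n)$.
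\end{proposition}
\begin{proof} See Appendix~\ref{app:converse}. \end{proof}

Thus a program of length $O(n\log n)$ would apply any $L\times L$ matrix to $2^L$ vectors with $O(L)$ operations per vector. We do not know whether this is possible.

\subsection{Log likelihood, its derivative, and GP regression}

\begin{corollary}
Let $A$ be a symmetric positive definite HODLR matrix. The likelihood \eqref{eq:lik} and its partial derivatives with respect to all generators can be computed with one logarithm and within the bounds of Theorem~\ref{thm:main} for $m=1$. Given the derivatives of the generators with respect to a hyperparameter $\ell$, the derivative $\partial\mathcal L/\partial\ell$ costs $O(n(\eta+k\log n))$ further operations. Given the cross-covariances $Y\in\R^{n\times m}$ and the prior variances at $m$ test points, all predictive means and variances can be computed within the bounds of the theorem for $m$ right-hand sides.
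\end{corollary}

\begin{proof}
Fix the pivots that the algorithm chooses at the given input. They remain nonzero nearby, so we obtain straight-line programs for $y^TA^{-1}y$ and $\det A$ that are valid in a neighborhood. Apply (F3) to both, and use $\nabla\ln\det A=(\nabla\det A)/\det A$. By the chain rule, $\partial\mathcal L/\partial\ell$ is one inner product over the generators. For prediction, the vector $(A^{-1}Y)^Ty$ and the diagonal of $Y^T(A^{-1}Y)$ cost $O(nm)$ once $A^{-1}Y$ is known.
\end{proof}

\section{Concluding remarks}\label{sec:5}
For slowly growing rank and leaf size, HODLR solves, determinants and likelihood gradients can be computed at a cost within $(\log\log n)^{3+o(1)}$ of the size of the data. The solver uses the optimal order of nonscalar operations. Three questions remain. 1) What is the true total cost at fixed rank? The factor $\lambda$ comes only from polynomial multiplication, so faster Fourier transforms such as the one announced in~\cite{OA2} would lower it. By Proposition~\ref{prop:converse}, removing it requires thin products at linear cost. 2) How far can the range of $\eta$ in Theorem~\ref{thm:main}(a) be extended? A smaller threshold $N_*$ would extend it directly. 3) Is there a numerically stable algorithm with a comparable cost and moderate constants?

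\appendix
\section{Theoretical analysis}

\subsection{Lemma~\ref{lem:tree}}\label{app:tree}
An internal node at depth $j$ has at least $2$ and at most $0.9^{\lfloor j/2\rfloor}n$ indices. A path therefore contains at most $2\log_{10/9}(n/2)+2\le14\log n$ internal nodes.

For the second claim, let each node $v$ with $\#\I_v>b$ charge $1/\#\I_v$ to each of its indices. Along the path from an index to the root, the charges shrink by a factor of at most $0.9$ every two steps. Each index thus receives at most $(2/b)\sum_{j\ge0}0.9^j=20/b$. The total charge is the number of these nodes. \qed

\subsection{Lemma~\ref{lem:dir}}\label{app:dir}
We use Hoeffding's inequality: a sum of $h$ independent uniform signs is at least $a>0$ with probability at most $\exp(-a^2/(2h))$.

The subgroup comes from the Gilbert--Varshamov argument. At most $2^re^{-r/8}$ elements of $\{0,\frac12\}^r$ differ from a given one in fewer than $r/4$ coordinates. Suppose that a subgroup has fewer than $Q=2^{r/8}$ elements, and that each of its nonzero elements has at least $r/4$ nonzero coordinates. Since $2^{r/8}e^{-r/8}<1$, some element differs from every member in at least $r/4$ coordinates. Adjoining it doubles the subgroup and keeps the property. Starting from $\{0\}$ we reach $\K$, and $\|u\|\ge r/8$ on $\K^*$.

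Write $x\in\Z^d$ as $(x^{(1)},\dots,x^{(r)})$ with $x^{(l)}\in\Z^D$. We choose $f_1,\dots,f_{Q/2}\in\{\pm1\}^d$ one after another so that
\begin{equation}\label{eq:orth}
\sum_{l=1}^r\big|\langle f_i^{(l)},f_j^{(l)}\rangle\big|\le2D\epsilon\qquad(j<i).
\end{equation}
Let $f_i$ be uniformly random. For fixed $j$ and $\tau\in\{\pm1\}^r$, the quantity $\sum_l\tau_l\langle f_i^{(l)},f_j^{(l)}\rangle$ is a sum of $rD$ independent signs. It exceeds $2D\epsilon$ with probability at most $\exp(-2D\epsilon^2/r)=e^{-2r}$. There are fewer than $Q2^r<e^{2r}$ pairs $(j,\tau)$, so some $f_i$ satisfies \eqref{eq:orth}.

Define
\[
\phi_i(x)_l=\frac{\langle f_i^{(l)},x^{(l)}\rangle}{2D}\bmod1,\qquad
g_i(u)^{(l)}=\begin{cases}f_i^{(l)}&\text{if }u_l=\frac12,\\0&\text{if }u_l=0.\end{cases}
\]
The first relation in \eqref{eq:dual} holds because $\langle f_i^{(l)},f_i^{(l)}\rangle=D$. The second follows from \eqref{eq:orth}. \qed

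\subsection{Lemma~\ref{lem:cell}}\label{app:cell}
Put $\gamma=8\epsilon=1/128$. Each coordinate of a random point of $\T$ is within $1/64$ of an integer with probability at least $1/32$. So $\mu(B(r/64))\ge2^{-5r}$. The measure cannot more than double at each of the $5r$ steps from radius $r/64$ to radius $r/64+5r\gamma$. Hence some $\rho=r/64+j\gamma$ with $0\le j<5r$ satisfies
\[
\mu(B(\rho+\gamma))\le2\mu(B(\rho)),\qquad 2\rho+\gamma<14r/128<r/8 .
\]

Start with $W=\emptyset$, and let $F$ always denote $W+B(\gamma)+\K$. While $\mu(F)\le1/2$, averaging gives a translate of $B(\rho)$ with at least half of its points outside $F$. Add these points to $W$. They are new because $W\subset F$. In one step, $\mu(W)$ grows by at least $\mu(B(\rho))/2$, and $\mu(F)$ grows by at most $Q\mu(B(\rho+\gamma))\le2Q\mu(B(\rho))$. The process therefore stops, and at that point $1/2<\mu(F)\le4Q\mu(W)$.

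If $w$ and $w'$ were added in different steps, \eqref{eq:sep} follows from the definition of $F$. If they were added in the same step, then $\|w-w'-u\|\ge r/8-2\rho>\gamma$. Finally, \eqref{eq:sep} shows that the $Q$ translates $W^++u$, $u\in\K$, are disjoint. Hence $\mu(W^+)\le1/Q$. \qed

\subsection{Proposition~\ref{prop:unique}}\label{app:unique}
For offsets $\theta_1,\dots,\theta_{Q/2}\in\T$ put $\psi_j=\phi_j+\theta_j$ and
\[
\Omega_s=\{x\in\Omega:\ \psi_s(x)\in W,\ \psi_{s'}(x)\in W,\ \psi_j(x)\notin W^+\text{ for all }j\ne s,s'\}.
\]
Choose the offsets independently and uniformly. For fixed $x$ the points $\psi_j(x)$ are then independent and uniform. By Lemma~\ref{lem:cell}, $x\in\Omega_s$ with probability at least $(8Q)^{-2}(1-1/Q)^{Q/2}\ge1/(128Q^2)$. Also $\#\Omega=M(1-4/R)^d\ge M/2$. The expectation of $\sum_s\#\Omega_s$ is therefore at least
\[
\frac Q4\cdot\frac M2\cdot\frac1{128Q^2}=\frac M{1024Q}.
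\]
Fix the offsets one at a time, each time maximizing the conditional expectation. The resulting sets have at least this total size.

Assume \eqref{eq:triple}. For every $j$,
\begin{equation}\label{eq:psi}
\psi_j(x_1)-\psi_j(x)=\phi_j(g_s(u))-\phi_j(g_z(u_1))-\phi_j(g_{s'}(v))+\phi_j(g_{t'}(v_1)).
\end{equation}
By \eqref{eq:dual}, a term $\phi_j(g_i(\cdot))$ equals its argument if $i=j$, and has norm at most $\epsilon$ otherwise.

Suppose that $t\ne z$. Then $s\ne t$ or $s\ne z$.
\begin{itemize}
\item If $s\ne t$, take $j=t$. All four terms in \eqref{eq:psi} have norm at most $\epsilon$. Since $\psi_t(x)\in W$, we get $\psi_t(x_1)\in W^+$. This contradicts $x_1\in\Omega_z$.
\item If $s\ne z$, take $j=z'$. Again all four terms have norm at most $\epsilon$. Since $\psi_{z'}(x_1)\in W$, we get $\psi_{z'}(x)\in W^+$. This contradicts $x\in\Omega_t$.
\end{itemize}
Hence $t=z$. Take $j=t$. The points $\psi_t(x_1)$ and $\psi_t(x)$ lie in $W$, and their difference is within $3\epsilon$ of $\delta_{st}u-u_1\in\K$. By \eqref{eq:sep} this element is zero. As $u_1\ne0$, it follows that $s=t$ and $u=u_1$. The same argument with $j=t'$ gives $v_1=v$. Now \eqref{eq:triple} reads $x=x_1$. \qed

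\subsection{Lemma~\ref{lem:cut}}\label{app:cut}
A matrix of order at most $b$ is covered by the first term of \eqref{eq:rec}, so assume that the order exceeds $b$. For each $w\in\mathcal W$, step 1 costs $\Cost(b,m+q)$, step 2 costs $\MM(q,b,m+q)+O(q(m+q))$, and step 4 costs $\MM(b,q,m)+O(bm)$. It remains to analyze step 3.

The matrix $C_{smw}$ consists of $2k\times2k$ blocks $\delta_{vv'}I+V_v^TA_D^{-1}U_{v'}$ with $v,v'\in\mathcal U$. The set $\I_{v'}$ is a union of sets $\I_w$, so $A_D^{-1}U_{v'}$ is supported on the rows $\I_{v'}$. The block $(v,v')$ therefore vanishes unless $v$ and $v'$ lie on a common path from the root. When $v$ is eliminated, all its descendants are gone, so it is coupled only to its ancestors. These lie on one path, and the elimination creates no block outside the pattern.

Let $\mathcal E\subset\mathcal U$ be an initial segment of the elimination order. By the determinant lemma, the corresponding leading minor of $C_{smw}$ equals
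\[
\det\Big(A_D+\sum_{v\in\mathcal E}U_vV_v^T\Big)\Big/\det A_D .
\]
With each node, $\mathcal E$ contains all its descendants in $\mathcal U$. So by \eqref{eq:split} the matrix in the numerator is block diagonal with blocks of the form $A_v$, and it is nonsingular by regularity. Hence all pivot blocks are nonsingular. The product of their determinants is $\det C_{smw}$.

A node has at most $q/(2k)$ ancestors. Its elimination takes one block inversion and $O((q/k)^2)$ block products, which cost $O(k^{\omega-2}q^2)$ by (F2). Its share of the forward and backward substitutions costs $O((q/k)\,k^\omega(1+m/k))$. Both amounts are $O(k^{\omega-2}q(m+q))$. Since $\#\mathcal U<\#\mathcal W=O(n/b)$, we obtain \eqref{eq:rec}. The nonscalar version follows by counting every operation outside the three subroutine calls as nonscalar. \qed

\subsection{Proposition~\ref{prop:lower}}\label{app:lower}
Let $p$ be the vector of the $n(\eta+2kL)$ generators, and let $h_1,\dots,h_t$ be the results of the nonscalar steps. Every intermediate result is an affine function of $(p,Y)$ plus a linear combination of the $h_i$ computed so far. The outputs agree with $A(p)^{-1}Y$ on an open set, and hence as rational functions.

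Suppose that $t<nm$. Then for some constant matrix $E\ne0$, the function $\tr(E^TA(p)^{-1}Y)$ is affine in $(p,Y)$. Take zero factors, leaf blocks $\tau I$ and $Y=E$. The function becomes $\tr(E^TE)/\tau$, which is not affine in $\tau$. So $t\ge nm$.

Suppose that $2t<n(\eta+2kL)$. The nonscalar steps have $2t$ operands, so there is a direction $\dot p\ne0$ along which the affine parts of all these operands are constant. By induction, every $h_i$ is invariant under $p\mapsto p+\tau\dot p$. Therefore
\[
A(p+\tau\dot p)^{-1}Y-A(p)^{-1}Y=\tau E
\]
for a constant matrix $E$. Setting $Y=0$ gives $E=0$. Thus $A(p+\tau\dot p)=A(p)$ identically in $p$ and $\tau$.

It follows that the leaf components of $\dot p$ vanish, and that $\dot\Gamma_1\Gamma_2^T+\Gamma_1\dot\Gamma_2^T=0$ at each internal node for all $\Gamma_1,\Gamma_2$. Taking $\Gamma_1=0$ gives $\dot\Gamma_1=0$, and taking $\Gamma_2=0$ gives $\dot\Gamma_2=0$. Likewise $\dot\Gamma_3=\dot\Gamma_4=0$. This contradicts $\dot p\ne0$. \qed

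\subsection{Proposition~\ref{prop:converse}}\label{app:converse}
The tree has $N=2^L$ leaves. Call the two indices of each leaf its data index and its spare index, and label the rows of $N\times L$ matrices by data indices. For an internal node $a$, let $|a|\in\{0,\dots,L-1\}$ be its depth. Let $e_a$ be the spare index of the leftmost leaf under the right child of $a$. The indices $e_a$ are distinct. For $X,Z\in\R^{N\times L}$ and $H\in\R^{L\times L}$ define an $n\times n$ matrix $E$ by
\[
E(i,e_a)=X_{i,|a|},\qquad E(e_a,i)=Z_{i,|a|},\qquad E(e_a,e_{a'})=H_{|a|,|a'|}.
\]
Here $i$ runs over the data indices in $\I_a$, and $(a,a')$ runs over the pairs of internal nodes, possibly equal, on a common path from the root. All other entries are zero.

For each of the listed entries there is a node $a$ such that both indices lie in $\I_a$ and one of them is $e_a$. If the entry lies in an off-diagonal block of the node $v$, then $e_a\in\I_v$, and $a$ is $v$ or an ancestor of $v$. So $e_a$ is the spare index of the leftmost leaf under one of the two children of $v$. Each off-diagonal block is therefore supported on one row and one column. It has a factorization with two columns whose entries are $0$, $1$ or entries of $X,Z,H$. Thus $I+E$ is a HODLR matrix with $k=\eta=2$, and its generators are obtained with $O(n)$ additions.

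Run the given program on these generators. It is defined at $X=Z=0$, $H=0$, where they represent the identity. Following Strassen's elimination of divisions (see~\cite{BCS}), compute for each intermediate result the homogeneous parts of degree at most three of its Taylor series at that point. This costs $O(1)$ operations per step. Let $\delta_1,\delta_2,\delta_3$ be the parts of $\det(I+E)$ of degrees one, two and three. Newton's identity gives $\tr E^3=\delta_1^3-3\delta_1\delta_2+3\delta_3$.

No entry of $E$ joins two data indices, so a closed walk of length three visits a data index at most once. Hence
\[
\tr E^3=3\tr(XHZ^T)+(\text{a polynomial in }H\text{ alone}).
\]
The gradient of this function with respect to $Z$ is $3XH$. By (F3) it can be computed in $O(t+n)$ operations. \qed

\end{document}
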